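# Structural Markov networks: Undirected models without fine-tuning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A causal explanation of an independence should not rely on the exact values of its parameters. Factored space models make this demand precise: an independence is *structural* if it survives every change to the distributions of the independent sources. Every Bayesian network has such an explanation, and we ask whether Markov networks do. For chain graphs with arbitrary finite value sets, we prove that almost every positive distribution has a factored space model as a perfect map if and only if the graph is Markov equivalent to a directed acyclic graph. For an undirected graph, this means that the graph is chordal. The obstruction is a Bell-type inequality for the four-cycle. In contrast to causal graphs, the failure need not be total. On every wheel, and on every graph after adding enough universal vertices, a single factored space model is a perfect map at all levels of abstraction for a set of distributions of positive measure. On large lattices, almost no distribution has a perfect map.

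## 1 Introduction

Causal reasoning starts from the idea that an observed independence needs an explanation. The explanation is convincing if the independence follows from the way the data are generated, and unconvincing if it requires finely tuned parameters [17].

The *factored space models* (FSMs) of Garrabrant, Mayer, Wache, Lang, Eisenstat and Dell [7] express this idea without a graph. The observation is a fixed function of finitely many independent sources. An independence is *structural* if it holds whatever the distributions of these sources are. An FSM is a *perfect map* of a distribution $P$ if it generates $P$ and makes the independences of $P$ structural. It is shown in [7] that every distribution with a perfect directed acyclic graph (DAG) has a perfect FSM, and that the converse fails.

However, DAGs are only one of the two classical kinds of graphical model. The independences of a Markov network are usually attributed to equilibrium or to selection [12]. If its graph has a chordless cycle, no DAG has the same independences, even with hidden variables. FSMs have no such limitation at the level of independence patterns. This leads to our question: *which Markov networks have an FSM as a perfect map?*

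We fix a graph and finite value sets, and draw the log-potentials from any everywhere positive density. Table 1 shows the probability that a perfect map exists.

| Undirected graph | DAG with hidden variables | FSM |
|---|---|---|
| chordal | $1$ | $1$ |
| not chordal | $0$ | less than $1$ |
| wheel with at least four rim vertices | $0$ | strictly between $0$ and $1$ |
| large lattice, equal value sets | $0$ | $0$ |

*Table 1: Probability of a perfect map. The last three entries of the FSM column are proved here.*

We make three contributions.

1. **A characterization.** For a chain graph, the probability is $1$ exactly when the graph is Markov equivalent to a DAG (Theorem 6.1). The proof gives an explicit inequality that holds whenever the independences of the four-cycle are structural.
2. **Non-chordal networks without fine-tuning.** We construct finite mechanisms, with no feedback and no selection, that generate an open set of Markov networks on non-chordal graphs (Theorem 5.4). For almost all of these networks, the mechanism explains every independence between functions of the nodes.
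3. **Lattices need fine-tuning almost surely.** The probability is $0$ on the lattice $\{1,\dots,n\}^d$ with $d\ge2$ and $n\ge 8d$, for any common number of values per node (Theorem 6.6).

The negative results place no bound on the number or size of the sources.

**Overview.** Section 3 explains why independence patterns cannot answer the question, and Section 4 fixes definitions. Section 5 contains the construction, and Section 6 contains the two impossibility results. Section 7 lists what remains open. The longer proofs are in the appendices.

## 2 Related work

### 2.1 Structural independence

FSMs grew out of Garrabrant's finite factored sets [6], and Mayer [13] extends structural independence to infinite spaces. The comparison with graphical models in [7] concerns Bayesian networks. We know of no earlier study of which distributions of a non-chordal Markov network have a perfect FSM.

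### 2.2 Hidden variables and fine-tuning

Wood and Spekkens [17] and Cavalcanti [2] show that classical causal graphs need fine-tuning to explain violations of Bell inequalities. The closest predecessors of our main theorem are the following. Evans [3] shows that a discrete hidden-variable DAG model has no inequality constraints exactly when it equals a DAG model. Fox, Käufl and Drton [4] show that a Gaussian chain graph model with bidirected edges equals a hidden-variable model exactly when its bidirected part is chordal.

In those settings, the independence pattern already comes from a DAG with hidden variables. Ours does not. Our negative results also exclude more explanations, since an FSM may produce independences through deterministic and context-specific mechanisms that d-separation does not detect. To turn a statement about supports into an inequality, we use independent copies of the sources, an idea taken from the inflation technique [16].

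### 2.3 Undirected graphs and chordality

It is classical that an undirected graph is Markov equivalent to a DAG exactly when it is chordal [14]. Andersson, Madigan and Perlman [1] extend this to chain graphs. These results compare graphs, and they do not constrain FSMs.

Chordless cycles also separate the variable version of the Lovász local lemma from the abstract version [10, 9]. Our four-cycle lemma is similar in spirit. It concerns conditional independence, however, and the assignment of sources to edges is derived instead of assumed.

## 3 Causal graphs cannot capture chordless cycles

Throughout, a chordless cycle has length at least four. Suppose that an undirected graph $G$ has such a cycle, and that a DAG with hidden variables has the same separations among the observed nodes. Let $v$ be the last vertex of the cycle in a topological order, and let $u,w$ be its neighbors on the cycle. Since some observed set d-separates $u$ from $w$, so does the set of their observed ancestors [15]. This set omits $v$, whereas every separator of $u$ and $w$ in $G$ contains $v$. So no such DAG exists.

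For FSMs, the pattern poses no obstacle, as a standard product construction shows (compare [8]). Every forest $T\subseteq G$ on the full vertex set is Markov equivalent to a DAG, and so has an FSM with node variables $X^T_v$. Take the product of these spaces and put $X_v=(X^T_v)_T$. A statement about the $X_v$ is structural exactly when it is a separation in every $T$. Every path of $G$ lies in some $T$, so these statements are exactly the separations of $G$.

This construction produces very special distributions on large value sets. To decide whether a typical Markov network has a perfect FSM, we must look beyond its independences.

## 4 Structural distributions

### 4.1 Factored spaces and splits

A *factored space* is a finite product $\Omega=\prod_{i\in I}\Omega_i$ of finite sets. A distribution on $\Omega$ *factorizes* if it is a product of distributions on the factors. An FSM is a pair $(\Omega,O)$, where $O$ is a map from $\Omega$ to a finite set. It is a *model for* $P$ if $P$ is the law of $O$ under some factorizing distribution.

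**Disintegration and history.** For $J\subseteq I$, write $\bar J=I\setminus J$, and write $\omega_J$ and $C_J$ for projections of points and events. The *recombination* of $\omega$ and $\omega'$ along $J$ is the point $\omega_J\cdot\omega'_{\bar J}$. The set $J$ *disintegrates* $C$ if $C=C_J\times C_{\bar J}$, that is, if $C$ is closed under recombination along $J$.

The *history* $\mathcal H(X\mid C)$ is the smallest $J$ that disintegrates $C$ and such that, on $C$, the variable $X$ is a function of $\omega_J$. In particular, $\mathcal H(X)=\mathcal H(X\mid\Omega)$ is the set of coordinates on which $X$ depends. *Structural independence* $X\perp^\Omega Y\mid Z$ means that $\mathcal H(X\mid Z=z)$ and $\mathcal H(Y\mid Z=z)$ are disjoint for every $z$.

We use three facts from [7].

- **(F1)** The sets that disintegrate an event form a Boolean algebra, and the history exists (Lemmas A.1 and 4.7 there).
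- **(F2)** $X\perp^\Omega Y\mid Z$ holds if and only if $X$ and $Y$ are independent given $Z$ under every factorizing distribution (Theorem 6.2 there).
- **(F3)** Every DAG has an FSM whose laws under positive factorizing distributions are exactly the positive distributions that factorize over the DAG (Section 5.2 there).

**Definition 4.1 (Split).** A set $J\subseteq I$ *splits $X$ from $Y$ on $C$* if, for all $\omega,\omega'\in C$, the point $\eta=\omega_J\cdot\omega'_{\bar J}$ lies in $C$ and satisfies $X(\eta)=X(\omega)$ and $Y(\eta)=Y(\omega')$.

A split exists exactly when $\mathcal H(X\mid C)$ and $\mathcal H(Y\mid C)$ are disjoint. Indeed, if they are disjoint, then $\mathcal H(X\mid C)$ is a split. Conversely, a split $J$ contains the first history and $\bar J$ contains the second. Splits remain splits when values are deleted from the factors.

### 4.2 Markov networks and chain graphs

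A *chain graph* $G$ on $V$ has directed and undirected edges, but no cycle that contains a directed edge and traverses all its directed edges forwards. Its *components* are the connected components of its undirected part. For a component $\tau$ with parent set $\operatorname{pa}(\tau)$, let $G_\tau$ be the undirected graph on $\tau\cup\operatorname{pa}(\tau)$ obtained by dropping directions and making $\operatorname{pa}(\tau)$ a clique.

**Separation.** A set is *ancestral* if it is a union of components and is closed under taking parents. Its *moral graph* is the union of the graphs $G_\tau$ of its components. For disjoint sets $A,B,C$, we say that $C$ *separates* $A$ from $B$ in $G$ if it does so in the moral graph of the smallest ancestral set containing all three. This is ordinary separation for undirected graphs and d-separation for DAGs. Graphs with the same separations are *Markov equivalent*.

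**Distributions.** Each vertex $v$ has a finite value set $\mathrm{Val}_v$ containing $0$ and $1$. Put $\mathrm{Val}=\prod_v\mathrm{Val}_v$, and let $X_v$ be the $v$-th coordinate of the observation. Let $\Delta^+(G)$ be the set of positive distributions on $\mathrm{Val}$ in which every separation is a conditional independence. For undirected $G$, let $L(G)$ be the span of the functions that depend on a single clique. We use two classical facts.

- **(F4)** The members of $\Delta^+(G)$ are exactly the distributions
$$P(x)=\prod_\tau\frac{\exp f_\tau(x_\tau,x_{\operatorname{pa}(\tau)})}{\sum_{y_\tau}\exp f_\tau(y_\tau,x_{\operatorname{pa}(\tau)})},\qquad f_\tau\in L(G_\tau).\tag{1}$$
For undirected $G$, this says that $\log P\in L(G)$ [5, 11].
- **(F5)** $G$ is Markov equivalent to a DAG if and only if every $G_\tau$ is chordal [1].

"Almost every" and "positive measure" refer to Lebesgue measure on the parameters $(f_\tau)$. Nonempty open subsets of $\Delta^+(G)$ have positive measure. Since (1) is analytic, a polynomial in the probabilities $P(x)$ either vanishes on all of $\Delta^+(G)$ or is nonzero almost everywhere.

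**Definition 4.2 (Structural distribution, perfect map).** A distribution $P\in\Delta^+(G)$ is *structural* if it has an FSM in which every separation of $G$ is a structural independence. An FSM $(\Omega,O)$ for $P$ is a *perfect map at all levels* if, for all functions $X,Y,Z$ of $O$, independence of $X$ and $Y$ given $Z$ under $P$ is equivalent to $X\perp^\Omega Y\mid Z$.

Having a perfect map with regard to the node variables, in the sense of [7], lies between these two conditions. Our positive results establish the stronger condition, and our negative results exclude the weaker one.

## 5 Markov networks and factored space models

### 5.1 Samplers

**Definition 5.1 (Sampler).** An FSM $(\Omega,O)$ is a *sampler* for $G$ if the law of $O$ lies in $\Delta^+(G)$ under every positive factorizing distribution, and the set of these laws has nonempty interior in $\Delta^+(G)$.

**Lemma 5.2 (Samplers are perfect maps).** *A sampler for $G$ is a perfect map at all levels for almost every $P\in\Delta^+(G)$ for which it is a model.*

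*Proof.* Up to relabeling of values, there are finitely many triples $X,Y,Z$ of functions of $O$. If $X\perp^\Omega Y\mid Z$, then the independence holds in $P$ by (F2). Otherwise it fails for some factorizing distribution, and by continuity for a positive one. It therefore fails somewhere in $\Delta^+(G)$. As it is given by polynomial equations, it fails almost everywhere. ∎

By (F3), a graph that is Markov equivalent to a DAG has a sampler that is a model for all of $\Delta^+(G)$.

### 5.2 Our construction of a sampler for a non-chordal graph

Let $G$ be undirected. Suppose that $h$ is a *universal* vertex, meaning that it is adjacent to all other vertices, and let $K$ be a clique not containing $h$. Let $G'$ be obtained by deleting $h$ and $K$, and suppose that $G'$ has a sampler. Write configurations as $x=(a,k,y)$, where $a=x_h$ and $k=x_K$. Identify $\mathrm{Val}_h$ with the integers modulo $|\mathrm{Val}_h|$.

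Let $\mathcal C$ be the set of pairs $(C,c)$ in which $C$ is a clique containing $h$ and $c\in\mathrm{Val}_C$ is nonzero at some vertex of $K$. Our factored space consists of:

1. one factor holding a *proposal* $(a,k)$;
2. for each $a\in\mathrm{Val}_h$, a separate copy of the sampler for $G'$, with output $Y^a$;
3. one coin for each $(C,c)\in\mathcal C$.

The *candidate* is $x=(a,k,Y^a)$. It is *accepted* if every coin $(C,c)$ with $x_C=c$ shows heads. We define
$$O=\begin{cases}(a,k,Y^a)&\text{if the candidate is accepted,}\\(a+1,0,Y^{a+1})&\text{otherwise.}\end{cases}$$

The coins create the interactions that involve $K$, as in rejection sampling. A rejected candidate cannot be discarded, since that would be selection. We move its probability to the next value of $h$, whose copy $Y^{a+1}$ played no part in the rejection. This changes only a potential on the clique $K\cup\{h\}$.

**Lemma 5.3 (Adding a clique and a universal vertex).** *This FSM is a sampler for $G$.*

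The proof is in Appendix A.

**Theorem 5.4 (Non-chordal networks without fine-tuning).** *Let $G_0$ be an undirected graph that becomes chordal when the vertices of $m$ cliques are deleted. Let $G$ be obtained from $G_0$ by adding $m$ universal vertices. Then, for any value sets, a single FSM is a perfect map at all levels for a subset of $\Delta^+(G)$ of positive measure.*

*Proof.* Chordal graphs have samplers by (F3) and (F5). Apply Lemma 5.3 once for each clique, and then apply Lemma 5.2. ∎

Deleting one vertex from a cycle leaves a path, so $m=1$ covers every wheel. For an arbitrary graph on $n\ge3$ vertices, $m=n-3$ suffices. The added vertices may be binary.

## 6 When fine-tuning is unavoidable

### 6.1 Main theorem

**Theorem 6.1 (Characterization of DAG models).** *For a chain graph $G$ with any value sets, the following are equivalent.*

1. *$G$ is Markov equivalent to a DAG.*
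2. *Almost every $P\in\Delta^+(G)$ has an FSM that is a perfect map at all levels.*
3. *Almost every $P\in\Delta^+(G)$ is structural.*

*If these conditions fail, some nonempty open subset of $\Delta^+(G)$ contains no structural distribution.*

We first find an obstruction in the support of a distribution, and then show that it persists nearby. The next lemma is the combinatorial core. Its first part handles undirected cycles. Its second part handles an undirected path whose ends have independent parents.

**Lemma 6.2 (Four-cycle lemma).** *Let $X=(X_1,\dots,X_4)$ be $\{0,1\}$-valued variables on a factored space $\Omega$, and suppose that $X$ takes each of the values $0000$, $1010$ and $0101$. Suppose that some set splits $X_1$ from $X_3$ on $E=\{X_2=X_4=0\}$, and that some set splits $X_2$ from $X_4$ on $F=\{X_1=X_3=0\}$. Then:*

*(a) $E\cup F\neq\Omega$.*

*(b) If also $X_1\perp^\Omega X_4$, then some point outside $E\cup F$ has $X\ne1001$.*

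**Lemma 6.3 (From probabilities to supports).** *Let $(\Omega,O)$ be a model for $P$, let $J_1,\dots,J_m\subseteq I$, and let $o_1,\dots,o_k$ belong to a set $S$ of observations. Suppose that*
$$P(o_1)\cdots P(o_k)>k^{2^m}\,\big(1-P(S)\big).\tag{2}$$
*Then there is a factored space $\Omega'\subseteq\Omega$, obtained by grouping factors and deleting values, such that $\{o_1,\dots,o_k\}\subseteq O(\Omega')\subseteq S$. Each $J_l$ is a union of groups, so any split given by $J_l$ remains a split on $\Omega'$.*

The proofs are in Appendices B.1 and B.2. Together, the lemmas give a Bell-type inequality.

**Corollary 6.4 (Four-cycle inequality).** *Suppose that $\{0,1\}$-valued variables satisfy $X_1\perp^\Omega X_3\mid(X_2,X_4)$ and $X_2\perp^\Omega X_4\mid(X_1,X_3)$. Then, with indices modulo $4$, their law under any factorizing distribution satisfies*
$$P(0000)\,P(1010)\,P(0101)\le81\,P(X_v=X_{v+1}=1\text{ for some }v).$$

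*Proof.* The event on the right is the complement of $E\cup F$. If the inequality failed, Lemma 6.3 with $m=2$ and $k=3$ would give a counterexample to Lemma 6.2(a). ∎

For example, consider the Ising model on the four-cycle in which every edge with two ones has weight $\varepsilon$ and all other weights are $1$. It violates the inequality when $0<\varepsilon\le10^{-5}$, so it has no perfect FSM.

In Appendix B.3, we locate the same obstruction in a general chain graph.

**Lemma 6.5 (A forbidden support).** *Suppose that $G$ is not Markov equivalent to a DAG. Then there is a limit $P_0$ of members of $\Delta^+(G)$ whose support is not the image $O(\Omega)$ of any FSM in which the separations of $G$ are structural.*

*Proof of Theorem 6.1.* Condition 1 implies condition 2 by (F3) and Lemma 5.2. Condition 2 implies condition 3 by definition.

Suppose that condition 1 fails. Take $P_0$ from Lemma 6.5, with support $S=\{o_1,\dots,o_k\}$. Let $m$ be the number of pairs consisting of a separation of $G$ and a value of its conditioning set. Inequality (2) holds at $P_0$, so it defines a nonempty open subset of $\Delta^+(G)$.

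If a distribution in this subset were structural, we could choose a split for each of the $m$ pairs. Lemma 6.3 would then give an FSM with image $S$ in which all separations are structural, contradicting Lemma 6.5. Hence condition 3 fails. ∎

### 6.2 Extension: Lattices

Theorem 5.4 shows that the non-structural distributions need not have full measure. On large lattices they do.

**Theorem 6.6 (Lattices need fine-tuning).** *Let $G$ be the nearest-neighbor graph on $\{1,\dots,n\}^d$, where $d\ge2$ and $n\ge8d$, with $q\ge2$ values at each vertex. Then almost no $P\in\Delta^+(G)$ is structural.*

The proof compares two estimates of a rank. For $U\subseteq V$, let $L_U$ be the space of functions in $L(G)$ that depend only on $x_U$, and put $\kappa(U)=\dim L_U-1$. Let $\partial U$ be the set of vertices of $U$ within distance two of $V\setminus U$. Let $r_P(U,W)$ be the rank of the bilinear form $\operatorname{Cov}_P$ on $L_U\times L_W$.

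**Lemma 6.7 (Boundary bound).** *Let $G$ be any undirected graph. Outside a set of measure zero, every structural $P\in\Delta^+(G)$ satisfies*
$$r_P(U,W)\le\kappa(\partial U)+\kappa(\partial W)\qquad\text{for all disjoint }U,W\subseteq V.$$

**Lemma 6.8 (Volume bound).** *In the lattice, put $p=q-1$, $U=\{v:v_1<v_2\}$ and $W=\{v:v_1>v_2\}$. Almost every $P\in\Delta^+(G)$ satisfies*
$$r_P(U,W)\ge n^{d-2}\Big(\tfrac12p^2(n-1)(n-2)+p(n-1)\Big).$$

The proofs are in Appendices B.4 and B.5.

*Proof of Theorem 6.6.* The set $\partial U$ consists of the vertices with $v_2-v_1\in\{1,2\}$. It has $(2n-3)n^{d-2}$ vertices and spans at most $d-1$ times as many edges. The lattice has no triangles, so each vertex contributes $p$ to $\kappa$, each edge contributes $p^2$, and nothing else contributes. By symmetry,
$$\kappa(\partial U)+\kappa(\partial W)\le2n^{d-2}(2n-3)\big(p+(d-1)p^2\big).$$
Subtract the right side from the bound in Lemma 6.8 and divide by $n^{d-2}$. Since $d\le n/8$, the result satisfies
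$$p^2\Big(\tfrac12(n-1)(n-2)-2(d-1)(2n-3)\Big)-p(3n-5)\ \ge\ p^2\Big(\tfrac{13}4n-5\Big)-p(3n-5)>0.$$
So almost every $P$ violates the inequality of Lemma 6.7. ∎

## 7 Discussion and conclusion

The definition of an FSM mentions no directed edges and no ordering of the observed variables. Nevertheless, among chain graphs, the requirement that typical distributions have perfect FSMs singles out exactly the DAG models. FSMs do explain more than isolated extra distributions, as the wheels show. But a typical lattice model cannot be generated from finitely many independent sources without fine-tuning or selection.

We have not characterized the graphs whose structural distributions have positive measure. In particular, we do not know whether the binary four-cycle is one of them. By Theorems 5.4 and 6.6, this class cannot be described by forbidden induced subgraphs. It also remains open whether Theorem 6.1 extends from chain graphs to arbitrary independence models, and whether Theorem 6.6 holds for the infinite spaces of [13].

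## A Proofs for Section 5

*Proof of Lemma 5.3.* Fix a positive factorizing distribution. Let $\rho$ be the law of the proposal, let $\mu_a\in\Delta^+(G')$ be the law of $Y^a$, and let $\psi_{C,c}\in(0,1)$ be the probabilities of heads. Put
$$\Psi(x)=\prod_{(C,c)\in\mathcal C:\ x_C=c}\psi_{C,c},\qquad r_a=\sum_{k\ne0}\rho(a,k)\Big(1-\sum_y\mu_a(y)\Psi(a,k,y)\Big).$$
Note that $\Psi(a,0,y)=1$. The number $r_a$ is the probability that the value $a$ is proposed and the candidate is rejected. This event is independent of $Y^{a+1}$, because $a+1\ne a$. Hence the law of $O$ is
$$P(a,k,y)=g(a,k)\,\mu_a(y)\,\Psi(a,k,y),\qquad g(a,k)=\begin{cases}\rho(a,k)&k\neq0,\\\rho(a,0)+r_{a-1}&k=0.\end{cases}\tag{3}$$
Since $h$ is universal, each of the three terms is a product of positive functions of cliques of $G$. So $P\in\Delta^+(G)$.

Now choose every $\mu_a$ in the interior of the set of laws of the sampler for $G'$. We show that every $P'\in\Delta^+(G)$ sufficiently close to $P$ is also a law of $O$.

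Every clique lies in a clique containing $h$. We can therefore write $\log P'-\log P=\sum_{C\ni h}f_C(x_C)$. By fixing a linear right inverse of the summation map, we may assume that all $f_C\to0$ as $P'\to P$. Let $f^0_C$ be $f_C$ with its arguments in $K$ set to zero. Put
$$\psi'_{C,c}=\psi_{C,c}\exp\big(f_C(c)-f_C^0(c)\big).$$
Let $\mu'_a$ be the normalization of $\mu_a\exp\sum_Cf^0_C(a,\cdot)$, and absorb the normalizing constant into $g(a,\cdot)$ to obtain $g'$. Then $\mu'_a\in\Delta^+(G')$ and $P'=g'\mu'\Psi'$. Moreover, $(g',\mu',\psi')\to(g,\mu,\psi)$ as $P'\to P$.

Set $\rho'(a,k)=g'(a,k)$ for $k\ne0$. Together with $\mu'$ and $\psi'$, these numbers determine $r'_a$. Then set $\rho'(a,0)=g'(a,0)-r'_{a-1}$. The definition of $r'_a$ gives $\sum\rho'=\sum P'=1$. For $P'$ close to $P$, the distribution $\rho'$ is positive, each $\psi'_{C,c}$ lies in $(0,1)$, and each $\mu'_a$ is a law of the sampler for $G'$. By (3), these parameters generate $P'$. ∎

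## B Proofs for Section 6

### B.1 The four-cycle lemma

We begin with an observation about complementary events. A set *distinguishes* two indices if it contains exactly one of them.

**Lemma B.1.** *Suppose that $J$ disintegrates $A$ and $J'$ disintegrates $\Omega\setminus A$. Then no two indices in $\mathcal H(1_A)$ are distinguished by both $J$ and $J'$.*

*Proof.* Let $i\in J$ and $j\notin J$ belong to $\mathcal H(1_A)$. Choose $\omega\in A$ that can be moved out of $A$ by changing coordinate $i$. Choose $\omega'\in A$ in the same way for $j$. Since $A=A_J\times A_{\bar J}$, the point $\zeta=\omega_J\cdot\omega'_{\bar J}$ lies in $A$, and either change moves it out of $A$. If $J'$ distinguished $i$ and $j$, then $\zeta$ would be a recombination along $J'$ of the two changed points. This would give $\zeta\notin A$. ∎

*Proof of Lemma 6.2.* Indices are taken modulo $4$. Let $I_1$ and $I_2$ be the given splits on $E$ and $F$, and put $I_3=\bar I_1$ and $I_4=\bar I_2$. The *blocks* $B_v=I_v\cap I_{v+1}$ partition $I$, and $I_v=B_{v-1}\cup B_v$. We place $B_v$ on the edge $\{v,v+1\}$ of the four-cycle and write $\omega^v$ for $\omega_{B_v}$. An empty block has a single value.

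Put $T_v=E_{I_v}$ for odd $v$ and $T_v=F_{I_v}$ for even $v$. Say that $\omega$ *satisfies* $v$ if $\omega_{I_v}\in T_v$, and that it *fails* $v$ otherwise. Then $E$ consists of the points satisfying $1$ and $3$, and $F$ consists of those satisfying $2$ and $4$.

Fix $o$ with $X(o)=0000$. Recombine $o$ with a point at which $X$ is $1010$ or $0101$. For each $v$, this gives a point $e(v)$ that agrees with $o$ outside $I_v$ and at which $X_v$ is the only nonzero variable. This point satisfies $v$ and $v+2$, but not all four vertices.

**Part (a).** Suppose that $E\cup F=\Omega$. Say that a value of a block *forces* an endpoint of its edge if every point with that value satisfies the endpoint.

Every value of $B_v$ forces $v$ or $v+1$. Otherwise we could choose a value of $B_{v-1}$ so that $v$ fails, and independently a value of $B_{v+1}$ so that $v+1$ fails. The resulting point would lie outside $E\cup F$.

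The point $e(v+2)$ agrees with $o$ on both edges at $v$, and it fails $v-1$ or $v+1$. So on one of these two edges, the value of $o$ does not force the other endpoint, and it therefore forces $v$. Different vertices obtain different edges in this way. There are only two such assignments of edges to vertices. After reflecting the cycle if necessary, we may assume that $o^v$ forces $v+1$ but not $v$, for every $v$.

Since $o^v$ does not force $v$, there is a value $t^{v-1}$ of $B_{v-1}$ with $t^{v-1}\cdot o^v\notin T_v$. This value does not force $v$, so it forces $v-1$. The point $t$ assembled from these four values therefore satisfies all four vertices. Thus $t\in E\cap F$.

The event $E\cap F=\{X=0000\}$ is disintegrated by both splits, and hence by every block, by (F1). So the point that agrees with $t$ on $B_4$ and with $o$ elsewhere lies in $E\cap F$. But this point fails vertex $1$, a contradiction.

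**Part (b).** Suppose that $X=1001$ at every point outside $E\cup F$. Put $H=\mathcal H(X_1)$, $A=\{X_1=1\}$ and $A'=\{X_4=1\}$. Membership in $A$ depends only on coordinates in $H$, and membership in $A'$ depends only on coordinates outside $H$.

By our supposition, $A\setminus A'=E\cap A$. This event is disintegrated by $I_3$, and its projection to $I_3$ is $T_3$. It is also a nonempty product of a condition on $H$ and a condition on $\bar H$. It follows that $I_3$ disintegrates both $A$ and $\Omega\setminus A'$, and that
$$T_3=A_{I_3}\cap(\Omega\setminus A')_{I_3}.\tag{4}$$
In the same way, $I_2$ disintegrates both $A'$ and $\Omega\setminus A$, and
$$T_2=A'_{I_2}\cap(\Omega\setminus A)_{I_2}.\tag{5}$$

Indices in opposite blocks are distinguished by both $I_2$ and $I_3$. By Lemma B.1, neither $\mathcal H(X_1)$ nor $\mathcal H(X_4)$ meets two opposite blocks. Comparing $o$ with $e(1)$ and $e(4)$ shows that $\mathcal H(X_1)$ meets $B_4\cup B_1$ and that $\mathcal H(X_4)$ meets $B_3\cup B_4$. Hence:

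$(*)$ $\mathcal H(X_1)$ does not meet both $B_2$ and $B_3$, and $\mathcal H(X_4)$ does not meet both $B_1$ and $B_2$.

Put $\alpha=e(2)$ and $\beta=e(3)$. Let $\eta$ agree with $\alpha$ on $B_1\cup(B_2\cap H)$, with $\beta$ on $(B_2\setminus H)\cup B_3$, and with $o$ on $B_4$. Recall that $\alpha$, $\beta$ and $o$ agree on $B_4$. On $H$, the point $\eta$ equals $\alpha_{I_2}\cdot\beta_{I_4}$, so $\eta\notin A$. Outside $H$, it equals $\beta_{I_3}\cdot\alpha_{I_1}$, so $\eta\notin A'$. Thus $X(\eta)\ne1001$, and so $\eta\in E\cup F$.

Suppose that $\eta\in E$. Since $\alpha_{I_1}=\eta_{I_1}$, the point $\alpha$ satisfies $1$. As $\alpha\notin E$, it fails $3$. Since $\alpha\notin A'$, equation (4) gives $\alpha_{I_3}\notin A_{I_3}$. In contrast, $o_{I_3}$ and $\eta_{I_3}$ lie in $T_3\subseteq A_{I_3}$. Membership in $A_{I_3}$ depends only on the coordinates in $H\cap I_3$. On these coordinates, $\alpha$ differs from $o$ only in $B_2$, and from $\eta$ only in $B_3$. So $H$ meets both $B_2$ and $B_3$, contradicting $(*)$.

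Suppose instead that $\eta\in F$. Since $\beta_{I_4}=\eta_{I_4}$, the point $\beta$ satisfies $4$ and fails $2$. Equation (5) gives $\beta_{I_2}\notin A'_{I_2}$, whereas $o_{I_2}$ and $\eta_{I_2}$ lie in $A'_{I_2}$. On $\mathcal H(X_4)\cap I_2$, the point $\beta$ differs from $o$ only in $B_2$, and from $\eta$ only in $B_1$. So $\mathcal H(X_4)$ meets both $B_1$ and $B_2$, again contradicting $(*)$. ∎

### B.2 From probabilities to supports

*Proof of Lemma 6.3.* Group the indices according to which of the sets $J_l$ contain them. There are at most $2^m$ groups. Draw $k$ independent points $\omega^{(1)},\dots,\omega^{(k)}$ from a factorizing distribution that generates $P$. Let $\Omega'$ consist of all points that agree, on each group, with one of these $k$ points. This is a factored space with one factor per group.

There are at most $k^{2^m}$ ways to assign one of the $k$ points to each group. Each fixed assignment yields a random point whose observation has law $P$. So the probability that $O(\Omega')\not\subseteq S$ is at most the right side of (2). The probability that $O(\omega^{(j)})=o_j$ for all $j$ is the left side. Hence some draw has all the required properties. ∎

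### B.3 A forbidden support

*Proof of Lemma 6.5.* By (F5), some $G_\tau$ has a chordless cycle $v_1,\dots,v_r$. Since $\operatorname{pa}(\tau)$ is a clique of $G_\tau$, we can label the cycle so that $v_2,\dots,v_{r-1}\in\tau$. There are two cases.

- **Case (a):** $v_1$ and $v_r$ are adjacent in $G$.
- **Case (b):** they are not adjacent in $G$. Then both lie in $\operatorname{pa}(\tau)$.

Encode a word $b\in\{0,1\}^4$ by the configuration with $b_1$ at $v_1$, with $b_2$ at $v_2$, with $b_3$ at each of $v_3,\dots,v_{r-1}$, with $b_4$ at $v_r$, and with $0$ elsewhere. Let $S$ consist of the codes of the seven words with no two cyclically adjacent ones. In case (b), add the code of $1001$.

**The support is forbidden.** Consider the smallest ancestral set containing $\tau$. None of its other components has a parent in $\tau$, so the cycle remains chordless in its moral graph. Hence $v_1$ is separated from $\{v_3,\dots,v_{r-1}\}$, and $v_2$ is separated from $v_r$, in each case by all remaining vertices of this set.

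In case (b), consider also the smallest ancestral set containing $v_1$ and $v_r$. It is disjoint from $\tau$. The vertices $v_1$ and $v_r$ cannot both be parents of one of its components, since that component leads to $v_1$ or $v_r$, which would create a forbidden cycle. So they are not adjacent in its moral graph. They are therefore separated by a set of vertices off the cycle.

Suppose that an FSM with image $S$ makes these separations structural. All variables off the cycle are constant. So the four bits $b_1,\dots,b_4$ satisfy the hypotheses of the corresponding part of Lemma 6.2, and they violate its conclusion.

**The support occurs in the limit.** The indicator of $S$ is a product of $\{0,1\}$-valued functions of single vertices and of edges of the cycle. Replace their zeros by $\varepsilon$ and normalize. This gives positive distributions $Q_\varepsilon$ that tend to the uniform distribution on $S$.

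The conditional law of $x_\tau$ given the other variables has the form of the $\tau$-term in (1). The variables outside $\tau$ are mutually independent, except possibly for the pair at $v_1,v_r$. In case (a), this pair is an edge of $G$, so $Q_\varepsilon\in\Delta^+(G)$.

In case (b), replace the joint marginal of this pair by the product of its two marginals, and keep the conditional law of all other variables. The result lies in $\Delta^+(G)$. All four values of $(b_1,b_4)$ occur in $S$, so it converges to a distribution with support $S$. ∎

### B.4 The boundary bound

Let $G$ be undirected. Let $(\Omega,O)$ be an FSM with $O(\Omega)=\mathrm{Val}$ in which the separations of $G$ are structural. For every positive factorizing distribution $\theta=\bigotimes_i\theta_i$, the law $P_\theta$ of $O$ lies in $\Delta^+(G)$.

A *score of the factor $i$* at $\theta$ is the derivative of $\log P_\theta$ along a change of the distribution $\theta_i$ alone. Scores have mean zero under $P_\theta$, and they lie in $L(G)$ by (F4). The next lemma shows that each factor acts on a small part of the graph.

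**Lemma B.2 (Scores are local).** *There are sets $R_i\subseteq V$, for $i\in I$, with the following properties.*

1. *Every score of $i$ lies in $L_{R_i}$.*
2. *Any two vertices of $R_i$ are at distance at most two.*
3. *If $R_i\cap R_j=\varnothing$, then scores of $i$ and scores of $j$ are uncorrelated under $P_\theta$.*

*Proof.* Put $C^x=O^{-1}(x)$. By (F1), the sets that disintegrate $C^x$ form a Boolean algebra, and $C^x$ is the product of its projections to the atoms of this algebra. Hence
$$P_\theta(x)=\prod_{A\text{ atom}}\theta_A(C^x_A).\tag{6}$$
Let $\pi_i(x)$ be the pair $(A,C^x_A)$ for the atom $A$ that contains $i$. Let $R_i$ be the set of vertices on which the function $\pi_i$ depends. By (6), the value at $x$ of a given score of $i$ is determined by $\pi_i(x)$. This proves property 1.

For property 2, fix a vertex $u$ and the values on its set of neighbors $N(u)$. We claim that $\pi_i$ is then either a function of $x_u$ alone or does not depend on $x_u$. Indeed, on the event given by these values, some $J$ splits $X_u$ from all remaining variables. So $C^x=C^x_J\times C^x_{\bar J}$, where the first set depends only on $x_u$ and the second does not depend on $x_u$. The atoms inside $J$ and their projections are determined by the first set. Those inside $\bar J$ are determined by the second. This proves the claim.

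Suppose that $u,w\in R_i$ are at distance at least three. By the claim, some values on $N(u)$ make $\pi_i$ a nonconstant function of $x_u$ alone. Likewise, some values on $N(w)$ make it a nonconstant function of $x_w$ alone. The two neighborhoods are disjoint and contain neither $u$ nor $w$. We can therefore impose both choices at once, which is a contradiction.

For property 3, let $s$ and $t$ be scores of $i$ and $j$. Suppose first that $i$ and $j$ lie in the same atom for some $x$. Then the sets $\{y:\pi_i(y)=\pi_i(x)\}$ and $\{y:\pi_j(y)=\pi_j(x)\}$ coincide. Membership in this nonempty set depends only on $y_{R_i}$, and also only on $y_{R_j}$, so the set is all of $\mathrm{Val}$. Thus $s$ is constant, and the covariance is zero.

Otherwise, $i$ and $j$ lie in different atoms for every $x$. By (6), the mixed derivative of $P_\theta(x)$ in the two given directions is $P_\theta(x)s(x)t(x)$. Summing over $x$ gives zero, because $\sum_xP_\theta(x)=1$. ∎

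*Proof of Lemma 6.7.* In an FSM for a structural $P$, delete all values of probability zero from the factors. This gives an FSM of the kind considered above, with $P=P_\theta$ for a positive $\theta$. Up to relabeling, there are countably many such FSMs.

Identify $\Delta^+(G)$ with $L(G)$ modulo constants. By Sard's theorem, the critical values of all the maps $\theta\mapsto P_\theta$ together have measure zero. For a structural $P$ outside this set, the scores and the constants span $L(G)$.

Let $S_U$ be the span of the constants and the scores of the factors $i$ with $R_i\subseteq U$. We claim that $L_U=S_U+L_{\partial U}$. Write $f\in L_U$ as a constant plus a sum of scores, and substitute $x_v=0$ for all $v\notin U$. This leaves $f$ and the scores with $R_i\subseteq U$ unchanged. Every other score becomes an element of $L_{\partial U}$, by properties 1 and 2. This proves the claim.

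So $S_U$ has codimension at most $\kappa(\partial U)$ in $L_U$, and the same argument applies to $W$. By property 3, the covariance vanishes on $S_U\times S_W$. Its rank is therefore at most the sum of the two codimensions. ∎

### B.5 The volume bound

*Proof of Lemma 6.8.* We use a reflection argument of the kind familiar from statistical mechanics. Take the values to be $0,\dots,p$, and let $D=\{v:v_1=v_2\}$ be the diagonal. To a vertex $u=(i,j,w)\in U$, associate the segment $\sigma(u)=\{(t,t,w):i\le t\le j\}\subseteq D$. Call $(i+1,j,w)$ and $(i,j-1,w)$ the *inner neighbors* of $u$.

Let $P_0$ be uniform on the configurations that satisfy $x_u\le x_{u'}$ for every $u\in U$ and every inner neighbor $u'$, together with the mirror-image constraints on $W$. Giving each violated constraint weight $\varepsilon$ shows that $P_0$ is a limit of members of $\Delta^+(G)$.

Every value of $x_D$ has positive probability under $P_0$. Given $x_D$, the two sides are independent and have mirror-image laws. The pointwise largest admissible configuration on $U$ is then given by $x_u=\min_{v\in\sigma(u)}x_v$.

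Let $\mathcal F$ consist of the following members of $L_U$:

- the indicators of $\{x_u\ge k\}$, for $u\in U$ and $1\le k\le p$;
- the indicators of $\{x_u\ge k,\ x_{u'}\ge l\}$, for $u\in U$, an inner neighbor $u'\in U$, and $1\le k<l\le p$.

Their number is
$$n^{d-2}\Big(p\tbinom n2+\tbinom p2(n-1)(n-2)\Big),$$
which equals the bound in the lemma.

For $f\in\mathcal F$, put $\hat f=\mathbb E_{P_0}[f\mid x_D]$. Define $m_f\in\{0,\dots,p\}^D$ to be $k$ on $\sigma(u)$ and $0$ elsewhere, raised to $l$ on $\sigma(u')$ for functions of the second kind. The description of the largest admissible configuration shows that $\hat f(x_D)\ne0$ exactly when $x_D\ge m_f$ pointwise.

The vectors $m_f$ are distinct and nonzero. Assign the zero vector to the constant function $1$. Then $1$ and the functions $\hat f$ are linearly independent. Indeed, given a nontrivial linear combination, choose a term with nonzero coefficient whose vector is minimal, and evaluate at that vector. Only the chosen term is nonzero there. The covariance matrix of the functions $\hat f$ is therefore nonsingular.

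Let $g^*\in L_W$ denote the mirror image of $g\in\mathcal F$. Conditional independence gives
$$\operatorname{Cov}_{P_0}(f,g^*)=\operatorname{Cov}_{P_0}(\hat f,\hat g).$$
So the polynomial $\det\big(\operatorname{Cov}_P(f,g^*)\big)_{f,g\in\mathcal F}$ is nonzero at $P_0$. It is then nonzero somewhere in $\Delta^+(G)$, and hence almost everywhere. ∎
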